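# Bilateral Trade with Arbitrary Monotone Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds finitely many items, identical or not, and faces a single buyer. Both have arbitrary monotone valuations, drawn independently from known priors with finite means. We prove that some randomised, Bayesian incentive compatible, interim individually rational and strongly budget balanced mechanism obtains at least a $0.8882\ldots$ fraction of the optimal social welfare. This is exactly the worst-case fraction for a single item, recently determined by Liu, Qin and Wang. Thus multiple items, complementarities and multi-dimensional private information cause no additional worst-case loss.

For dominant strategies the answer is different. We show that one fixed price for the whole stock gives a $2$-approximation, improving on the previous factor of about $2.355$. For distinct items, $2$ is optimal among deterministic dominant strategy, ex-post individually rational and strongly budget balanced mechanisms, and among distributions over them. For identical units, the optimal factor for these mechanisms lies between $3/2$ and $2$.

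## 1 Introduction

In a two-sided market the goods belong to strategic agents, who must be persuaded to give them up with money collected from other strategic agents. A mechanism for such a market is normally asked to meet three requirements.

- *Incentive compatibility.* Truthful reporting is optimal, either whatever the others report (DSIC) or in expectation over their truthful reports (BIC).
- *Individual rationality (IR).* Nobody loses by taking part, either in every outcome (ex post) or in expectation given their own valuation (interim).
- *Strong budget balance (SBB).* The sellers receive exactly what the buyers pay.

Myerson and Satterthwaite [13] showed that even the weaker versions of these requirements rule out efficiency in *bilateral trade*, where there is one buyer, one seller and one item. For one item the worst-case loss is now known. Fixed prices, which are DSIC, guarantee a $0.7380\ldots$ fraction of the optimal welfare [9]. BIC mechanisms guarantee a $0.8882\ldots$ fraction [11].

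Two traders usually also have to decide *what* to trade. Gerstgrasser, Goldberg, de Keijzer, Lazos and Skopalik [7] studied this question for a seller with several units, and asked how much welfare truthful, budget balanced trade can then secure. An agent's private information is now an entire valuation function, so the payment formulas behind the single-item results are unavailable. The present paper determines the exact Bayesian answer, both for their model and for distinct items.

**Our Contribution.** Throughout, valuations are monotone, and the two agents' valuations are independent with finite means. One agent's values for different bundles may be arbitrarily correlated.

Let $\gamma\approx1.1258\approx1/0.88825$ be the optimal approximation factor of BIC, interim IR, SBB mechanisms for one item. Our main result, Theorem 3.1, is that *the optimal factor is exactly $\gamma$ for every number of items and arbitrary monotone valuations*. The best earlier upper bounds we know of are $2$ in general [1] and $e/(e-1)$ for identical units with submodular valuations [7]. For finitely supported priors, the mechanism is the solution of a linear program. It may be randomised and may use payments of either sign.

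The proof turns any instance into a few functions on the unit square. These bound the optimal gain from trade in two ways: by virtual surplus, and by the buyer's value for the whole stock. We construct an explicit mixture of the two bounds whose validity reduces to the inequalities defining the single-item constant.

Our second contribution concerns dominant strategies. The paper [7] ends by asking for an improvement of the factor $(2e-1)/(e-1)\approx2.582$ for general increasing valuations. That factor comes from a reduction of Blumrosen and Dobzinski [2], which gives about $2.355$ when combined with the optimal single-item price. Theorem 4.1 achieves $2$ with a deterministic fixed price. Theorem 4.2 gives lower bounds for deterministic DSIC, ex-post IR, SBB mechanisms and distributions over them: $2$ for distinct items, and $3/2$ for identical units.

**Related Literature.** Hagerty and Rogerson [8] showed that DSIC, IR and SBB mechanisms for one item are essentially posted prices, and [7] extended this to deterministic multi-unit mechanisms. Lin et al. [9] obtain the exact single-item fixed-price guarantee, and report an independent proof by Jiang, Gao and Cai. They also show that a common unit price does strictly worse for two units with submodular valuations.

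Dobzinski and Shaulker [6] showed that Bayesian mechanisms beat the fixed-price guarantee. Liu, Qin and Wang [11] found the sharp Bayesian constant for one item and transferred it to matching markets. The single-item case of Theorem 3.1, and hence its lower bound, is theirs. We include a short proof of the lower bound because we need the constant in a particular form.

For the *gain from trade*, Deng et al. [5] gave the first constant-factor approximation, and Liu et al. [10] found the tight factor $2$. Bergemann, Cai, Wang, Wu and Xu [1] extended that factor to multi-dimensional markets with finitely supported priors. Their model includes ours if bundles are treated as mutually exclusive trades.

The paper [1] is the closest to ours in technique. Within the duality framework of [3, 4], it reads dual solutions as Markov chains, recovers true types from virtual types at exponential times, and couples the two agents' clocks antithetically. We use all three ideas in Lemma 3.3. The additions here are an exact parametrisation of the prior by the chain's running time, in place of their density bound, and the mixture of Lemma 3.4.

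## 2 Preliminaries

The seller initially holds the items $[k]=\{1,\dots,k\}$. A *valuation* is a function $2^{[k]}\to\mathbb R_{\ge0}$ that vanishes on $\varnothing$ and is non-decreasing under inclusion. We speak of *identical units* when valuations depend only on cardinality. The buyer's valuation $v$ and the seller's valuation $w$ are drawn independently from $f$ and $g$. We write $V=v([k])$ and $W=w([k])$, and assume that both have finite mean. The triple $(f,g,k)$ is an *instance*.

We describe the seller by her *cost function*
$$c(S)=w([k])-w([k]\setminus S).$$
The map $w\mapsto c$ is a bijection on the set of valuations, and $c([k])=W$. We also use $g$ for the law of $c$. Transferring $S$ yields welfare $W+v(S)-c(S)$, so the optimal expected welfare is
$$OPT=\mathbf E[W]+FB,\qquad FB=\mathbf E\Big[\max_S\,(v(S)-c(S))\Big].$$
A mechanism is a *$\rho$-approximation* if its expected welfare is at least $OPT/\rho$.

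A mechanism maps reports to a distribution $q(v,c)$ over bundles and to payments. Agents are risk neutral with quasi-linear utilities. A Bayesian mechanism is specified on sets of types of probability one. Regard $q,v,c$ as vectors indexed by bundles, and put $q_B(v)=\mathbf E_c[q(v,c)]$ and $q_S(c)=\mathbf E_v[q(v,c)]$.

Consider maximising the gain from trade $\mathbf E[q\cdot(v-c)]$ over $q$ and functions $U_B,U_S\ge0$, subject to
$$U_B(v')\ge U_B(v)+q_B(v)\cdot(v'-v),\qquad U_S(c')\ge U_S(c)-q_S(c)\cdot(c'-c) \tag{1}$$
for all types, and
$$\mathbf E[U_B]+\mathbf E[U_S]\le\mathbf E[q\cdot(v-c)]. \tag{2}$$

Every feasible $q$ is the allocation rule of a BIC, interim IR, SBB mechanism, by the following standard construction. Add a constant to $U_B$ to make (2) tight. Then $P_B(v)=q_B(v)\cdot v-U_B(v)$ and $P_S(c)=q_S(c)\cdot c+U_S(c)$ have the same mean $\bar P$. Let the buyer pay the seller $P_B(v)+P_S(c)-\bar P$. The agents' interim gains from participating are then $U_B$ and $U_S$, and (1) is BIC.

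For finitely supported priors this is a linear program, and we call its value $SB$. We write $z^+=\max\{z,0\}$. Integrals without limits are over $(0,1]$ or $(0,1]^2$.

## 3 Characterisation of the Bayesian Ratio

For $\alpha\in(0,1)$ we always write $\beta=1-\alpha$. Define
$$I(z)=\int_0^{\min\{z,1\}}\big(u(1-u)\big)^{-\alpha}du,\qquad K(x,y)=\Big(I(1)-I(x^{1/\alpha})-I(y^{1/\alpha})\Big)^+ .$$
Thus $K(x,y)$ is the integral of $(u(1-u))^{-\alpha}$ over those $u$ with $x\le u^\alpha$ and $y\le(1-u)^\alpha$. It is symmetric and non-increasing in each argument. Further let
$$r(x)=\int_0^1K(x,y)\,dy=\frac{(1-x^{\beta/\alpha})^+}{\beta},\qquad R(b)=\int_b^1r=1-\frac b\beta+\frac\alpha\beta\,b^{1/\alpha}.$$
Our constant is
$$\gamma=\sup_{\alpha\in(0,1),\ a,b\in(0,1]}\ \frac{R(b)+\int_0^a\!\int_0^bK}{R(b)+ab/\beta},\qquad\varepsilon=\gamma-1. \tag{3}$$
It is finite because $K\le2I(1/2)\le4/\beta$. Lemma A.1 shows that $\varepsilon\ge0.12$.

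**Theorem 3.1.** *Every instance admits a randomised BIC, interim IR, SBB mechanism that is a $\gamma$-approximation. For each $k\ge1$, no smaller constant has this property. This remains so if both valuations are linear in the number of units and SBB is relaxed to no deficit in expectation.*

The case $k=1$ identifies $1/\gamma$ with the constant evaluated in [11] as approximately $0.8882516903$. Our proofs do not use that evaluation.

We first show that each ratio in (3) is a lower bound.

**Lemma 3.2.** *For all $k\ge 1$, $\alpha\in(0,1)$ and $a,b\in(0,1]$, there is an instance with linear valuations such that $\mathbf E[W]=R(b)$ and $FB=\int_0^a\!\int_0^bK$. On this instance, every BIC, interim IR mechanism with no expected deficit has gain from trade at most $ab/\beta$.*

*Proof.* Let $x,y$ be independent and uniform on $(0,1]$. Set
$$V=\min\{1,(a/x)^{1/\alpha}\},\qquad V'=\min\{1,(b/y)^{1/\alpha}\},\qquad W=1-V',$$
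and let $v(S)=V|S|/k$ and $w(S)=W|S|/k$. Direct integration gives $\mathbf E[W]=R(b)$, and
$$FB=\int_0^1\mathbf{Pr}[W\le u\le V]\,du=\int_0^1\min\{1,au^{-\alpha}\}\min\{1,b(1-u)^{-\alpha}\}\,du=\int_0^a\!\!\int_0^bK. \tag{4}$$

Let $X$ be the fraction of the stock traded, and let $\chi(z)=\mathbf E[X\mid V=z]$. BIC and IR give $U_B(z)\ge\int_{a^{1/\alpha}}^z\chi$ by the envelope formula. On $(a^{1/\alpha},1)$, the variable $V$ has survival function $az^{-\alpha}$ and density $\alpha az^{-\alpha-1}$. Hence
$$\alpha\,\mathbf E[U_B]\ge\alpha\int_{a^{1/\alpha}}^1\chi(z)\,az^{-\alpha}dz=\mathbf E\big[XV\,\mathbf 1[V<1]\big].$$
In the same way, $\alpha\,\mathbf E[U_S]\ge\mathbf E[XV'\,\mathbf 1[V'<1]]$. The gain from trade $\Gamma=\mathbf E[X(V+V'-1)]$ is at least $\mathbf E[U_B+U_S]$, as there is no deficit. Therefore
$$\Gamma\le\alpha\,\mathbf E[U_B+U_S]+\mathbf E\big[X(\mathbf 1[V=1]+\mathbf 1[V'=1]-1)\big]\le\alpha\Gamma+ab.\qquad\square$$

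The upper bound takes three lemmas. The first removes the bundles from the problem. For a bounded measurable function $h$ on $(0,1]^2$, define
$$(Th)(x,y)=\int_0^1h\big(xu^\alpha,\ y(1-u)^\alpha\big)\,du.$$
Changing variables for each fixed $u$ shows that, for $a,b\in(0,1]$,
$$\int_0^a\!\!\int_0^bTh=\iint h(x,y)\,K(x/a,y/b)\,dx\,dy. \tag{5}$$

**Lemma 3.3.** *Suppose that $f$ and $g$ have finite support and $SB<FB$. Then there are $\alpha\in(0,1)$ and bounded continuous functions $G,\mu$ on $(0,1]^2$ and $\Phi,\Psi$ on $(0,1]$ such that, with*
$$\bar V(x)=\int_0^1\Phi(xu^\alpha)\,du,\qquad\bar W(y)=\int_0^1\Psi(yu^\alpha)\,du,$$
*the following hold:*

*(a) $\iint G=FB$, $\ \iint\mu=\beta\,SB$, and $\int\bar W=\mathbf E[W]$.*

*(b) $G\le T\mu$ and $G(x,y)\le\bar V(x)$.*

*(c) $\mu(x,y)\ge(\Phi(x)-\Psi(y))^+$ and $\bar W\ge0$.*

*Proof.* Take optimal Lagrange multipliers for (1) and (2), and let $\lambda\ge0$ be the multiplier of (2). By strong duality, $SB$ is the maximum of the Lagrangian over all $q$ and all $U_B,U_S\ge0$.

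The efficient allocation satisfies (1) with $U_B(v)=\mathbf E_c[\max_S(v(S)-c(S))]$ and the analogous $U_S$. So $\lambda=0$ would give $SB\ge FB$. Hence $\lambda>0$, and we put $\alpha=\lambda/(1+\lambda)$.

Write the multiplier of the buyer's constraint for $v'\neq v$ as $\lambda f(v)L(v,v')$. Choose the diagonal of $L$ so that its rows sum to zero. Then $L$ generates a continuous-time Markov chain on the buyer's types. Define $L'$ likewise for the seller, and put
$$\varphi(v)=v-\alpha\sum_{v'}L(v,v')\,v',\qquad\psi(c)=c-\alpha\sum_{c'}L'(c,c')\,c'.$$
With $f,g$ as row vectors, the Lagrangian equals
$$\frac1\beta\,\mathbf E\big[q\cdot(\varphi(v)-\psi(c))\big]-(f-fL)\cdot U_B-(g-gL')\cdot U_S.$$
Its maximum is finite, so $f_0=f-fL$ and $g_0=g-gL'$ are non-negative. Each sums to one. Maximising over $q$ gives
$$\beta\,SB=\mathbf E[M(v,c)],\qquad M(v,c)=\max_S\big(\varphi(v)(S)-\psi(c)(S)\big).$$

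Run the two chains independently, starting from $f_0$ and $g_0$. Let $v^x$ and $c^y$ be their states at times $\ln(1/x)$ and $\ln(1/y)$. The identity $\int_0^1e^{\ln(1/x)L}dx=(\mathrm{Id}-L)^{-1}$ shows that $v^x$ has law $f$ when $x$ is uniform. The same identity for $\alpha L$, together with the Markov property, gives
$$\int_0^1\mathbf E\big[\varphi(v^{xu^\alpha})\mid v^x\big]\,du=v^x. \tag{6}$$
Both statements have counterparts for the seller. Define
$$G(x,y)=\mathbf E\Big[\max_S\,(v^x(S)-c^y(S))\Big],\qquad\mu(x,y)=\mathbf E[M(v^x,c^y)],$$
$$\Phi(x)=\mathbf E\big[\varphi(v^x)([k])\big],\qquad\Psi(y)=\mathbf E\big[\psi(c^y)([k])\big].$$

By (6), $\bar V(x)=\mathbf E[v^x([k])]$ and $\bar W(y)=\mathbf E[c^y([k])]\ge0$. Part (a) follows by drawing $x$ and $y$ uniformly. Taking $S=\varnothing$ and $S=[k]$ in $M$ completes (c). Monotonicity of $v^x$ and non-negativity of $c^y$ give $G\le\bar V$.

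Finally, let $S^*$ be an optimal bundle for $(v^x,c^y)$. Condition on this pair and apply (6), with $1-u$ in place of $u$ for the seller:
$$G(x,y)=\int_0^1\mathbf E\Big[\varphi(v^{xu^\alpha})(S^*)-\psi(c^{y(1-u)^\alpha})(S^*)\Big]du\le(T\mu)(x,y).\qquad\square$$

The bound $G\le T\mu$ and (5) give $FB\le\iint K\mu$. This would suffice if $K\le\gamma/\beta$, but $K$ can be too large near the origin. There we move part of the weight to the other bound, $G\le\bar V$, and charge the resulting cost to the seller's initial welfare. The next lemma provides the weights. Its proof is in Appendix A.

**Lemma 3.4.** *For every $\alpha\in(0,1)$ there is a non-negative measure $\sigma$ on $(0,1]^2$, of mass at most one, such that the functions*
$$J(x,y)=\int K(x/a,y/b)\,d\sigma(a,b),\qquad\kappa=\frac\gamma\beta-K+J,\qquad s(x)=\int_0^1J(x,y)\,dy$$
*have the following properties:*

*(i) $\kappa$ is non-negative and non-decreasing in each argument, and $s$ is non-increasing.*

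*(ii) For all $a,b\in[0,1]$,* $\ \int_0^as\le\int_0^a\!\int_0^b\kappa+\varepsilon R(b)$.

Property (ii) concerns rectangles only. We extend it to the functions $\Phi$ and $\Psi$, which need be neither monotone nor non-negative, by ironing in the sense of Myerson [12].

**Lemma 3.5.** *Let $\Phi,\Psi$ be as in Lemma 3.3, and let $\kappa,s$ be as in Lemma 3.4 for the same $\alpha$. Then*
$$\int s\Phi\le\iint\kappa(x,y)\big(\Phi(x)-\Psi(y)\big)^+dx\,dy+\varepsilon\int\bar W.$$

*Proof.* A change of variables gives $\int\bar W=\int r\Psi$. Differentiating $y^{1/\alpha}\bar W(y)=\int_0^y\Psi(z)\,d(z^{1/\alpha})$ gives $\Psi=\bar W+\alpha y\bar W'$. Hence
$$P(y):=\int_0^y\Psi=\alpha y\bar W(y)+\beta\int_0^y\bar W\ge0.$$
Let $\tilde P$ be the greatest convex minorant of $P$ on $[0,1]$, and let $\tilde\Psi=\tilde P'$. Since $\tilde P\ge0$ and $\tilde P(0)=0$, the bounded function $\tilde\Psi$ is non-negative and non-decreasing. The difference $\Delta=P-\tilde P$ is non-negative and vanishes at $0$ and $1$.

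We claim that replacing $\Psi$ by $\tilde\Psi$ increases neither $\int r\Psi$ nor the double integral. The first statement holds because $r$ is non-increasing:
$$\int r(\Psi-\tilde\Psi)=-\int\Delta\,dr\ge0.$$
For the second, fix $x$ and let $b$ minimise $P(y)-\Phi(x)y$ on $[0,1]$. The line of slope $\Phi(x)$ through $(b,P(b))$ lies below $P$, and so it supports $\tilde P$ at $b$. Thus $\Delta(b)=0$, and $\tilde\Psi$ is at most $\Phi(x)$ before $b$ and at least $\Phi(x)$ after $b$. Since $\kappa(x,\cdot)$ is non-negative and non-decreasing, integration by parts gives
$$\int_0^1\kappa\,(\Phi-\tilde\Psi)^+dy=\int_0^b\kappa\,(\Phi-\Psi)\,dy-\int_0^b\Delta\,d\kappa(x,\cdot)\le\int_0^1\kappa\,(\Phi-\Psi)^+dy.$$
This proves the claim.

For $z>0$, let $a_z$ be the measure of $A_z=\{\Phi>z\}$. The set $\{\tilde\Psi\le z\}$ is an initial interval, whose length we call $b_z$. The function $x\mapsto s(x)-\int_0^{b_z}\kappa(x,y)\,dy$ is non-increasing by (i). Its integral over $A_z$ is therefore at most its integral over $[0,a_z]$, which is at most $\varepsilon R(b_z)$ by (ii). That is,
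$$\int_{A_z}s\le\int_{A_z}\int_0^{b_z}\kappa+\varepsilon\int_{b_z}^1r.$$
Integrating over $z>0$ yields
$$\int s\Phi^+\le\iint\kappa(\Phi-\tilde\Psi)^++\varepsilon\int r\tilde\Psi.$$
The lemma follows from the claim and $s\ge0$. $\square$

*Proof of Theorem 3.1.* The lower bound follows from Lemma 3.2 and (3). For the upper bound, suppose first that the priors have finite support. We may assume $SB<FB$, so Lemmas 3.3–3.5 apply.

Let $\theta(x,y)=\sigma([x,1]\times[y,1])$, which lies in $[0,1]$. By (5), $\iint\theta\,Th=\iint Jh$ for every bounded measurable $h$. For $h(x,y)=\Phi(x)$ we have $Th=\bar V$. Mixing the two bounds of Lemma 3.3(b) gives
$$\begin{aligned}
FB&\le\iint(1-\theta)\,T\mu+\iint\theta\,\bar V\\
&=\iint(K-J)\,\mu+\int s\Phi\\
&=\frac\gamma\beta\iint\mu-\iint\kappa\mu+\int s\Phi\\
&\le\gamma\,SB+\varepsilon\,\mathbf E[W].
\end{aligned}$$
The last step uses $\kappa\ge0$, Lemma 3.3(a) and (c), and Lemma 3.5. Adding $\mathbf E[W]$ gives $OPT\le\gamma\,(SB+\mathbf E[W])$, and the construction in Section 2 supplies the mechanism. Appendix B removes the assumption of finite support. $\square$

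## 4 Dominant Strategy Approximation Mechanisms

Consider offering the whole stock at a price $p$, with trade if and only if $W\le p\le V$. This mechanism is deterministic, DSIC, ex-post IR and SBB. The idea of trading only the whole stock is from [2]. We improve the analysis by comparing the price directly with $\mathbf E[V]+\mathbf E[W]$.

**Theorem 4.1.** *For every instance, some fixed price for the whole stock yields expected welfare at least $(\mathbf E[V]+\mathbf E[W])/2$. In particular, it is a $2$-approximation.*

*Proof.* Put $F(p)=\mathbf{Pr}[W\le p]$ and $Q(p)=\mathbf{Pr}[V\ge p]$. Let $A(p)=\int_0^pF$ and $C(p)=\int_p^\infty Q$. By independence, the gain from trade at price $p$ is
$$\Gamma(p)=\mathbf E\big[(V-W)\,\mathbf 1[W\le p\le V]\big]=F(p)C(p)+Q(p)A(p).$$
This function is upper semicontinuous and tends to zero at infinity, so it attains a maximum $\Gamma^*$.

If $A(p)$ and $C(p)$ both exceed $\Gamma^*$, then $\Gamma(p)\le\Gamma^*$ forces $F(p)+Q(p)\le1$. Hence, at every $p$,
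$$F+Q-1\le F\,\mathbf 1[A\le\Gamma^*]+Q\,\mathbf 1[C\le\Gamma^*].$$
Since $A'=F$ and $C'=-Q$ almost everywhere, each term on the right has integral at most $\Gamma^*$ over $[0,\infty)$. The left side has integral $\mathbf E[V]-\mathbf E[W]$. Therefore
$$OPT\le\mathbf E[V]+\mathbf E[W]\le2\,(\mathbf E[W]+\Gamma^*).\qquad\square$$

The lower bounds use a menu argument of the kind that underlies the characterisation in [7]. As there, DSIC is required on the entire class of valuations, and not only on the support of the priors.

**Theorem 4.2.** *Consider deterministic mechanisms that are DSIC, ex-post IR and SBB for all monotone valuations, and distributions over such mechanisms.*

*(a) With $k\ge2$ distinct items, they cannot guarantee a factor below $(2k-1)/(k+1)$.*

*(b) With two identical units, they cannot guarantee a factor below $3/2$.*

*Proof.* In both instances the seller's cost $c$ is deterministic. It equals $\delta\in(0,1)$ for one item and $1$ for two or more, so $W=1$.

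For (a), let $\delta=1/k$. The buyer has valuation $v_i(S)=\mathbf 1[i\in S]$ for a uniformly random $i$, so $OPT=2-1/k$. Here *trade $i$* means transferring $\{i\}$.

For (b), the buyer's values for one and two units are $v_1=(1,1)$ with probability $1-\delta$, and $v_2=(0,1/\delta)$ with probability $\delta$. So $OPT\to3$ as $\delta\to0$. Here *trade $i$* means transferring $i$ units.

In both cases, only trade $i$ has positive gain at $(v_i,c)$. We show that a deterministic mechanism executes trade $i$ at $(v_i,c)$ for at most one $i$. Its expected welfare is then at most $1+1/k$ in (a) and at most $2$ in (b). The same bounds hold for distributions over mechanisms, which proves the theorem.

Suppose, after relabelling in (a), that the mechanism does so for $i=1,2$, at prices $p_1,p_2$. By IR, $p_i\ge\delta$, and in (b) also $p_1\le1\le p_2$. We use two facts.

- By IR and SBB, a bundle is traded only if its reported value covers its reported cost, and no money moves without trade.
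- By DSIC, once one agent's report is fixed, each trade has a unique price.

Define three more monotone types, using a sufficiently large number $N$.

- The buyer $v^*$ values trade $i$ at $p_i+i$ for $i=1,2$. In (a), a bundle is worth as much as its best item, and items other than $1,2$ are worth zero.
- The seller $c^*$ has cost $p_i-\delta/(i+1)>0$ for trade $i=1,2$, and cost $N$ for any other non-empty trade.
- The seller $c^1$ has cost $0$ for trade 1, and cost $N$ for any other non-empty trade.

At $(v_1,c^1)$, the seller can gain by reporting $c$, and only trade 1 covers its cost. So trade 1 occurs, at price $p_1$. At $(v^*,c^1)$, the buyer can gain by reporting $v_1$, and again only trade 1 covers its cost. So it occurs at price $p_1$. At $(v_2,c^*)$, the seller can gain by reporting $c$, and only trade 2 covers its cost. So trade 2 occurs, at price $p_2$.

Now consider $(v^*,c^*)$. The buyer can gain $2$ by reporting $v_2$, and the seller can gain $\delta/2$ by reporting $c^1$. By DSIC and SBB, the gain from trade at this profile is at least $2+\delta/2$. But no trade has gain above $\max\{1+\delta/2,\ 2+\delta/3\}$, a contradiction. $\square$

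The exact dominant strategy factor for identical units remains open between $3/2$ and $2$. Theorem 4.2 also leaves open whether mechanisms that are only truthful in expectation can beat $2$ for distinct items. In the Bayesian setting, it would be interesting to know how close to $\gamma$ one can come with ex-post IR.

## A Proof of Lemma 3.4

We first prove two lemmas of elementary estimates. We then construct $\sigma$ and verify (i) and (ii) in turn.

**Lemma A.1.** *For $0<z<1$,*
$$\beta I(z)\le z^\beta\Big(1+\frac{\alpha\beta}{1+\beta}\ln\frac1{1-z}\Big). \tag{7}$$
*Moreover, $\gamma\ge1.12$.*

*Proof.* Expanding $(1-u)^{-\alpha}$ gives $\beta I(z)=z^\beta\sum_{n\ge0}e_nz^n$, with $e_0=1$ and $e_1=\alpha\beta/(1+\beta)$. For $n\ge2$,
$$\frac{e_n}{e_{n-1}}=\frac{(n-1+\alpha)(n-1+\beta)}{n(n+\beta)}=\frac{n(n-1)+\alpha\beta}{n(n+\beta)}\le\frac{n-1}n.$$
Thus $e_n\le e_1/n$, which proves (7).

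Now take $\alpha=a=1/3$ and $b=2/3$ in (3). Then $R(b)=4/27$ and $ab/\beta=1/3$. By (4),
$$\int_0^a\!\!\int_0^bK=\Big(1-\big(\tfrac{26}{27}\big)^{2/3}\Big)+\tfrac29\Big(I(1)-I\big(\tfrac1{27}\big)-I\big(\tfrac8{27}\big)\Big)+\tfrac12\Big(1-\big(\tfrac{19}{27}\big)^{2/3}\Big).$$
Here $I(1)$ is the beta integral $\mathrm B(2/3,2/3)>2.053$. By (7), $I(1/27)<0.168$ and $I(8/27)<0.698$. The three terms therefore exceed $0.0248$, $0.2637$ and $0.1044$. Hence $\gamma>(4/27+0.3929)/(13/27)>1.12$. $\square$

If $\beta I(1)\le\gamma$, then $K\le\gamma/\beta$ everywhere, and $\sigma=0$ satisfies Lemma 3.4. From now on assume $\beta I(1)>\gamma$, and define $\tau\in(0,1)$ and $t$ by
$$I(1)-I(\tau)=I(1-\tau)=\gamma/\beta,\qquad t=\tau^\alpha.$$
Also put $D(z)=\int_0^z(1-u)^{-\alpha}du$.

**Lemma A.2.** *We have $\beta D(\tau)\le0.12$ and $\tau\le0.3$. Moreover,*
$$\ell:=\beta\tau e^{-\alpha}+\frac{\alpha(2-\alpha)\,\tau^2}{4(1-\tau)}\le\varepsilon\,r(t).$$

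*Proof.* Let $z=0.88^{1/\beta}$. Bernoulli's inequality gives $1/z\ge1+3/(22\beta)$, so $1/(1-z)\le1+22\beta/3$. Bounding the logarithm by its tangent at $7$,
$$\ln\frac1{1-z}\le\ln7-\frac67+\frac{22}{21}\beta\le\frac{12}{11}(1+\beta).$$
By (7) and $\alpha\beta\le1/4$, we get $\beta I(z)\le0.88\,(1+3/11)=1.12\le\gamma$. Hence $1-\tau\ge z$, and $\beta D(\tau)=1-(1-\tau)^\beta\le0.12$.

Next, $\alpha\beta/(1+\beta)\le0.08+0.28\beta$, as this is equivalent to $(4\beta-1)^2\ge0$. Since $\ln(10/3)<1.25$ and $0.7<e^{-0.35}$, (7) gives
$$\beta I(0.7)\le e^{-0.35\beta}(1.1+0.35\beta)\le1.1<\gamma.$$
Hence $\tau\le0.3$.

For the last claim, note that $r(t)=\int_\tau^1u^{-\alpha}du$. The functions $u^{-\alpha}$ and $(1-u)^{-\alpha}$ are monotone in opposite directions, so Chebyshev's integral inequality gives
$$\gamma=\beta\int_\tau^1u^{-\alpha}(1-u)^{-\alpha}du\le r(t)\,(1-\tau)^{-\alpha}.$$
Thus $\varepsilon r(t)\ge0.12\cdot1.12\cdot0.7^\alpha=0.1344\cdot0.7^\alpha$. On the other hand, $\beta\tau\le\beta D(\tau)\le0.12$, $\tau\le0.3$ and $1/(0.7e)<0.53$. So
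$$\frac{\ell}{0.7^{\alpha}}\le0.12\cdot0.53^\alpha+0.046\,\alpha(2-\alpha)\le0.12+0.0356\,\alpha-0.046\,\alpha^2<0.127,$$
where we used $0.53^\alpha\le1-0.47\alpha$. $\square$

*Proof of Lemma 3.4.* Throughout, write $\xi=x^{1/\alpha}$ and $\eta=y^{1/\alpha}$. Since $\tau\le1/2$, we have
$$K(x,y)-\gamma/\beta=I(\tau)-I(\xi)-I(\eta)\qquad\text{on }[0,t]^2. \tag{8}$$

**Construction.** We choose $\sigma$ so that $J$ cancels the excess (8) exactly on the two axes. Define a measure on $(0,\tau)$ by
$$d\nu(\zeta)=\frac{\sin\pi\alpha}\pi\cdot\frac{\zeta^{1-2\alpha}\,(1-\tau)^\beta}{(\tau-\zeta)^\beta\,(1-\zeta)}\,d\zeta.$$
For $0<u<\tau$, the substitution $m=\frac{(\zeta-u)(1-\tau)}{(\tau-\zeta)(1-u)}$ gives
$$\int_u^\tau\frac{(1-\tau)^\beta(1-u)^\alpha}{(\zeta-u)^\alpha(\tau-\zeta)^\beta(1-\zeta)}\,d\zeta=\int_0^\infty\frac{m^{-\alpha}}{1+m}\,dm=\frac\pi{\sin\pi\alpha}.$$
Since $\zeta^{-1}I'(u/\zeta)=\zeta^{2\alpha-1}u^{-\alpha}(\zeta-u)^{-\alpha}$, this says that
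$$\int_u^\tau\zeta^{-1}I'(u/\zeta)\,d\nu(\zeta)=I'(u).$$
Integrating over $u\in(\eta,\tau)$ yields
$$\int_0^\tau\big(I(1)-I(\eta/\zeta)\big)\,d\nu(\zeta)=I(\tau)-I(\eta)\qquad(0\le\eta\le\tau). \tag{9}$$
In particular, $\nu$ has mass $\theta_0=I(\tau)/I(1)<1$.

Let $Z_1,Z_2$ be independent with law $\nu/\theta_0$, and let $\sigma$ be $\theta_0$ times the law of $(Z_1^\alpha,Z_2^\alpha)$. Then $J$ is continuous and symmetric, and it vanishes whenever $x\ge t$ or $y\ge t$. By (9),
$$J(0,y)=I(\tau)-I(\eta)\qquad(0\le y\le t). \tag{10}$$

**Property (i).** The function $s$ is non-increasing because $K$ is.

Since $K(x,y)=(K(0,y)-I(\xi))^+$, the decrease of $K(x,\cdot)$ over any interval is at most that of $K(0,\cdot)$. Averaging over $\sigma$ gives the same statement for $J$. So for $x\le t$ and $y\le y'\le t$, (10) and (8) give
$$J(x,y)-J(x,y')\le J(0,y)-J(0,y')=K(x,y)-K(x,y').$$
Thus $\kappa$ is non-decreasing in $y$ on $[0,t]^2$. Where $x\ge t$ or $y\ge t$, it equals $\gamma/\beta-K$, which is also non-decreasing. Monotonicity in $x$ follows by symmetry. Finally, $\kappa(0,0)=0$ by (8) and (10), so $\kappa\ge0$.

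**Property (ii).** Put $H(a,b)=\int_0^a\!\int_0^b(K-\gamma/\beta)$. The definition (3) of $\gamma$ gives
$$H(a,b)\le\varepsilon R(b)\qquad\text{for all }a,b\in[0,1], \tag{11}$$
whereas (ii) is equivalent to
$$H(a,b)+\int_0^a\!\!\int_b^1J(x,y)\,dy\,dx\le\varepsilon R(b). \tag{12}$$
For $b\ge t$ the additional term vanishes, and (12) is (11).

Suppose then that $b<t$. Since $s(x)=0$ for $x\ge t$ and $\kappa\ge0$, it suffices to prove (ii) for $a\le t$. By continuity we may take $a,b>0$. We bound the two terms of (12) separately.

For the second term, note that $s(y)=\theta_0\,\mathbf E[Z_1^\alpha\,r(y/Z_2^\alpha)]$. As $Z_2^\alpha\le t$ and $r(0)=1/\beta$, this is at most $\beta s(0)\,r(y/t)$. By (10),
$$s(0)=\int_0^\tau u^\alpha I'(u)\,du=D(\tau).$$
So $\beta s(0)\le0.12\le\varepsilon$ by Lemmas A.1 and A.2. Using the symmetry of $J$,
$$\int_0^a\!\!\int_b^1J(x,y)\,dy\,dx\le\int_b^ts(y)\,dy\le\varepsilon\int_b^tr(y/t)\,dy. \tag{13}$$

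For the first term, we deform the rectangle at constant area until its second side is $t$. For $y\in[b,t]$, let $x=ab/y\le t$, and put $h(y)=H(x,y)$ and $m=x/y$. Using (8) and the identity $yI(\eta)-\int_0^yI(z^{1/\alpha})\,dz=D(\eta)$, we obtain
$$-h'(y)=\frac{x\,\partial_xH-y\,\partial_yH}{y}=mD(\eta)-D(\xi)=\sum_{n\ge1}d_n\,\eta^n\,\big(m-m^{n/\alpha}\big).$$
Here $d_n$ are the Taylor coefficients of $D$. They satisfy $d_1=1$ and $0\le d_n\le\alpha/n$ for $n\ge2$.

For $p>1$ and $m\ge0$ we have $m-m^p\le(1-1/p)\,p^{-1/(p-1)}$. The coefficient of $\eta$ is therefore at most $\beta\alpha^{\alpha/\beta}$, which is at most $\beta e^{-\alpha}$ because $\ln\alpha\le-\beta$. For $n\ge2$, the coefficient of $\eta^n$ is at most $\frac\alpha n(1-\frac\alpha n)\le\alpha(2-\alpha)/4$. Since $\eta\le\tau$, Lemma A.2 gives
$$-h'(y)\le(\eta/\tau)\,\ell\le\varepsilon\,(\eta/\tau)^\beta\,r(t).$$
Also $h(t)\le\varepsilon R(t)$ by (11). Hence
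$$H(a,b)=h(b)\le\varepsilon R(t)+\varepsilon\int_b^t(\eta/\tau)^\beta\,r(t)\,dy. \tag{14}$$

For $y\le t$, the formula for $r$ gives $r(y/t)+(\eta/\tau)^\beta r(t)=r(y)$. Adding (13) and (14) therefore bounds the left side of (12) by $\varepsilon R(t)+\varepsilon\int_b^tr=\varepsilon R(b)$. $\square$

## B Proof of Theorem 3.1 for General Priors

Let $\|\cdot\|$ be the maximum norm. Round each type by setting $v_n(S)=\min\{n,\lfloor nv(S)\rfloor/n\}$, and define $c_n$ likewise. The rounded types are monotone and take finitely many values. By dominated convergence, $\mathbf E\|v-v_n\|\to0$ and $\mathbf E\|c-c_n\|\to0$.

Let $(q^n,U_B^n,U_S^n)$ be optimal for the rounded instance. We regard $q^n$ as a function of the original types. Extend $U_B^n$ to all vectors $v'$ by taking the maximum of $0$ and of the right sides of the buyer's constraints (1). This agrees with $U_B^n$ on the rounded support and is $1$-Lipschitz. Extend $U_S^n$ in the same way. By (2) and the Lipschitz property, both extensions lie between $0$ and $2\mathbf E[V]+\mathbf E[W]+\|\cdot\|$. For almost every $v$ and every $v'$,
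$$U_B^n(v')\ge U_B^n(v)+q_B^n(v)\cdot(v'-v)-2\|v-v_n\|. \tag{15}$$

By weak-$*$ compactness and the Arzelà–Ascoli theorem, there is a subsequence along which:

- $q^n$ converges weak-$*$ in $L^\infty(f\times g)$ to an allocation rule $q$;
- $U_B^n$ and $U_S^n$ converge pointwise to non-negative $1$-Lipschitz functions $U_B$ and $U_S$.

By domination, the latter convergence also holds in $L^1(f)$ and $L^1(g)$, respectively.

Fix a rational vector $v'$, integrate (15) over an arbitrary measurable set of types $v$, and pass to the limit. This gives the buyer's constraint (1) for that $v'$ and almost every $v$. Discarding countably many null sets and using the continuity of $U_B$, we obtain it for all $v'$ and all $v$ in a set of probability one. The seller's constraint follows in the same way.

The gains from trade $\mathbf E[q^n\cdot(v_n-c_n)]$ converge to $\mathbf E[q\cdot(v-c)]$, so (2) holds in the limit. The values of $OPT$ and $\mathbf E[W]$ for the rounded instances also converge to those of the original instance. Thus $(q,U_B,U_S)$ is feasible and
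$$OPT\le\gamma\,\big(\mathbf E[W]+\mathbf E[q\cdot(v-c)]\big).$$
The payments of Section 2 complete the mechanism. $\square$
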